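# Optimal Spectral co-Clustering in Multi-layer Directed Networks with Dependent Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layers of a multi-layer directed network describe the same pairs of nodes and are seldom independent. The existing guarantee for spectral co-clustering with the debiased sum of Gram matrices nevertheless assumes independent layers. We remove this assumption from the multi-layer stochastic co-block model. The edges between two nodes may have any joint law across layers and directions, subject only to a bound $\Sigma$ on their inter-layer covariance. We show that the original algorithm can then fail at polynomial signal strength, and we repair it by a pruning step and a robust refinement. Let $\Delta$ be the smallest distance between the mean sending patterns of two clusters. Apart from a diagonal bias term, the new polynomial-time algorithm needs only $\Delta^2\gg\|\Sigma\|_F$, with no logarithmic factor and no eigenvalue condition. For any fixed $\varepsilon>0$ it attains the misclassification rate $\exp\{-(1-\varepsilon)\Delta^2/(8\|\Sigma\|_2)\}$. A minimax lower bound matches this exponent, including the constant $8$, and a low-degree bound for weighted networks supports the Frobenius threshold for every positive definite $\Sigma$.

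*Keywords:* Multi-layer directed networks, Co-clustering, Dependent layers, Spectral methods, Minimax rate

## 1 Introduction

A multi-layer directed network records several asymmetric relations among one set of nodes. In trade data, for instance, the nodes are countries and each layer lists the exports of one product. Countries that export alike need not import alike, so one looks for *co-clusters*: row clusters of similar senders and column clusters of similar receivers (Rohe et al., 2016). Such data also show strong dependence. A country that ships one product to a partner tends to ship others, and often buys from that partner in return.

Much is known when all edges are independent. Let $n$, $L$ and $\rho$ denote the number of nodes, the number of layers and the edge density. Paul and Chen (2016) obtained minimax rates for undirected multi-layer block models, and Lei and Lin (2023) introduced spectral clustering with a debiased sum of squared adjacency matrices. Su et al. (2023) developed the directed version, DSoG, and allowed rank-deficient block matrices. They assume an eigenvalue condition, $L^{1/2}n\rho\ge c\log(L+n)$ and $n\rho\le C$. Their main theorem then bounds the misclassification rate by

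$$
\frac{C}{n\zeta_n^2}\Big(\frac1{n^2}+\frac{\log(L+n)}{Ln^2\rho^2}\Big), \tag{1}
$$

where $\zeta_n$ is the separation between distinct rows of the population eigenvector matrix. Braun (2023) and Qing (2026) proved exact recovery for related methods in bipartite networks. Välimaa and Leskelä (2025) obtained weak consistency without the logarithm by trimming, for sub-Poisson entries, constant separation and $L$ at least a power of $n$. Han et al. (2022) derived exponential rates for sub-Gaussian tensor block models.

These results leave two questions open. The first is how much many layers help when they are dependent. Dependence has been studied through the likelihood of the interactions (Avrachenkov et al., 2020) and through autoregressive or Ising models (Jiang et al., 2023; Zhang et al., 2024). With many sparse layers, however, the joint law is hard to specify or estimate, and a guarantee based on covariances alone is preferable. The second question is what the best possible error is under such a weak assumption.

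Our first contribution is a robust version of DSoG that allows arbitrary dependence among the $2L$ possible edges between two nodes. The Frobenius norm of the inter-layer covariance determines when it succeeds, and the spectral norm determines its exponentially small error. The same two norms appear in the clustering of sub-Gaussian mixtures (Giraud and Verzelen, 2019; Abbe et al., 2022), but we assume only two moments. For independent layers, the new algorithm recovers every label throughout the range in which the theorem of Su et al. (2023) gives consistency.

Our second contribution concerns optimality. We prove a matching lower bound for the exponent in binary networks, and a low-degree bound for the threshold in weighted networks. We also show that unmodified DSoG does not satisfy our theorem.

Section 2 gives the model and its population structure. Section 3 presents the algorithm and the main theorems, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

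## 2 The dependent multi-layer ScBM and its algebraic properties

*Notes and notation:* We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|_2$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|M\|_{\infty\to1}=\max_{u,u'\in[-1,1]^n}u^TMu'$. The $k$th largest singular value is $\sigma_k(\cdot)$, and $\preceq$ is the Loewner order. For a symmetric matrix, $M_T$ is the principal submatrix on $T$. For a rectangular matrix, it is the submatrix with rows in $T$. Limits are taken as $n\to\infty$, and all parameters may vary with $n$ unless declared fixed. Positive constants $c,C$ depend only on fixed quantities.

### 2.1 Multi-layer ScBMs with dependent layers

Let $A_1,\dots,A_L$ be $n\times n$ adjacency matrices with zero diagonal. The membership matrices $Y\in\{0,1\}^{n\times K_y}$ and $Z\in\{0,1\}^{n\times K_z}$ give the row and column clusters, and $g_i$ is the row cluster of node $i$. Put $\mathcal P_l=\rho YB_lZ^T$ with $B_l\in[0,1]^{K_y\times K_z}$. Collect the layers into vectors

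$$
\mathbf a_{ij}=(A_{l,ij})_{l\le L},\qquad \mathbf p_{ij}=(\mathcal P_{l,ij})_{l\le L}.
$$

As in the multi-layer stochastic co-block model (ScBM), we require $\mathbb E\mathbf a_{ij}=\mathbf p_{ij}$ for $i\ne j$.

**Assumption 1.** $K_y$ and $K_z$ are fixed. For a fixed $c_0\ge1$, every row cluster has at least $n/(c_0K_y)$ nodes and every column cluster has at least $n/(c_0K_z)$ nodes.

**Assumption 2.** The dyads $(\mathbf a_{ij},\mathbf a_{ji})$, $i<j$, are independent. There is an $L\times L$ matrix $\Sigma$ with $\operatorname{Cov}(\mathbf a_{ij})\preceq\Sigma$ for all $i\ne j$.

**Remark 1.** The model of Su et al. (2023) satisfies Assumption 2 with $\Sigma=\rho I$. The assumption allows any dependence between $\mathbf a_{ij}$ and $\mathbf a_{ji}$, and dyads in the same block may have different laws. Our upper bounds never use that the edges are binary, so they also hold for real edge weights and real matrices $B_l$.

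### 2.2 Algebraic properties

The *sending profile* of row cluster $k$ is the vector $\mu_k=(\mu_{kt})_{t\le n}\in\mathbb R^{nL}$, where $\mu_{kt}=\mathbf p_{it}$ for $g_i=k$. Put

$$
\Delta_{ab}=\|\mu_a-\mu_b\|_2,\qquad \Delta=\min_{a\ne b}\Delta_{ab}.
$$

Let $\Omega^R=\sum_l\mathcal P_l\mathcal P_l^T$ and $\Omega^C=\sum_l\mathcal P_l^T\mathcal P_l$. The algorithm uses target ranks $K,K'$ with $\operatorname{rank}\Omega^R\le K\le K_y$ and $\operatorname{rank}\Omega^C\le K'\le K_z$. Define

$$
\lambda=n^{-1}\min\{\sigma_K(\Omega^R),\sigma_{K'}(\Omega^C)\}.
$$

We allow $\lambda=0$, so one may always take $K=K_y$ and $K'=K_z$. For comparison, the eigenvalue condition of Su et al. (2023) is

$$
K,K'\text{ are the true ranks},\qquad \sigma_K\Big(\sum_lB_lB_l^T\Big)\ge cL,\qquad \sigma_{K'}\Big(\sum_lB_l^TB_l\Big)\ge cL. \tag{2}
$$

Under (2), write $\Omega^R=U\Lambda U^T$ with $U\in\mathbb R^{n\times K}$. Then $\zeta_n$ is the least distance between rows of $U$ from different clusters.

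**Lemma 1.** *Suppose that Assumption 1 holds.*

*(a) Let $Q\in\mathbb R^{nL\times K}$ have orthonormal columns whose span contains all profiles. Let $M$ have rows $m_k=Q^T\mu_k$. Then $\|m_a-m_b\|_2=\Delta_{ab}$, $\Omega^R=YMM^TY^T$ and $\sigma_K(M)^2\ge\lambda$.*

*(b) $\|\mu_{at}-\mu_{bt}\|_2^2\le c_0K_z\Delta_{ab}^2/n$ for all $a,b,t$.*

*(c) Consider a subnetwork that keeps at least half of every row and column cluster. Its values of $\lambda$ and $\Delta_{ab}$ are within constant factors of the original ones, and $\Delta_{ab}$ does not increase.*

*(d) Under (2), $\lambda\ge cLn\rho^2$ and $\Delta^2\ge n\lambda\zeta_n^2$.*

By part (a), eigenvectors scaled by the square roots of their eigenvalues reproduce the distances between profiles, whatever the rank. We therefore use this scaling.

## 3 Robust spectral co-clustering and its consistency

### 3.1 Robust debiased spectral co-clustering

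Let $S$ be $\sum_lA_lA_l^T$ with its diagonal set to zero. For binary networks this is the debiased sum of Gram matrices, and DSoG applies $k$-means to its leading eigenvectors. Under dependence, two senders may share a target in many layers at once. The resulting large entries of $S$ can take over the leading eigenvectors; see Proposition 1 in Appendix C. Algorithm 1 deletes the nodes on which these eigenvectors concentrate.

**Algorithm 1** (pruned spectral clustering). *Input:* a network on $n$ nodes, $K_y$, $K$ and an integer $N$.

1. Start from $T=[n]$ and repeat the following $\lfloor n/N\rfloor$ times. Let $V$ hold orthonormal eigenvectors of $S_T$ for the $K+1$ eigenvalues of largest modulus. Draw $i\in T$ with probability $\|V_{i*}\|_2^2/(K+1)$ and delete it from $T$.
2. Let $\widehat\Lambda,\widehat U$ hold the $K$ largest eigenvalues of $S_T$ and their eigenvectors. Replace negative eigenvalues by zero and put $\widehat\Phi=\widehat U\widehat\Lambda^{1/2}$, with rows $\hat\phi_i$.
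3. Among these rows, choose centres $\hat m_1,\dots,\hat m_{K_y}$ minimizing $\sum_{i\in T}\min_k\|\hat\phi_i-\hat m_k\|_2$. Give each $i\in T$ the label $\hat g_i$ of a nearest centre.

We call the resulting groups *row cells*. Running the algorithm on the transposed layers with $K_z,K'$ gives *column cells*.

The second algorithm classifies every node by pairwise tests. It takes a number $v>0$ with $v\ge\|\Sigma\|_2$, and it uses the influence function of Catoni (2012),

$$
\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2).
$$

This function is odd and $1$-Lipschitz, and $e^{\psi(x)}\le1+x+x^2/2$ for all real $x$. Below, "avg" denotes an arithmetic mean.

**Algorithm 2** (robust DSoG). *Input:* the network, $K_y,K_z,K,K',N$ and $v$.

Run Algorithm 1 on the whole network to get row cells $\widetilde R_k$. Independently, split the nodes at random into $N$ folds whose sizes differ by at most one. For each fold $F$, do the following.

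1. Run Algorithm 1 on the rows and on the columns of the subnetwork induced by $F^c$. Index its row cells $R_k$ and centres $\hat m_k$ by largest overlap with the $\widetilde R_k$. Let $\mathcal J$ be the union of the column cells of size at least $n/(NK_z)$, and let $J(t)$ be the cell containing $t\in\mathcal J$.
2. For $a\ne b$, let $\beta^{ab}$ be the solution of least Euclidean norm of $\sum_k\beta_k\hat m_k=\hat m_b-\hat m_a$. For $t\in\mathcal J$, put
$$
\hat w_t^{ab}=\sum_k\beta_k^{ab}\operatorname*{avg}_{j\in R_k,\ t'\in J(t)}\mathbf a_{jt'},\qquad
\hat r_t^{ab}=\frac12\sum_{k\in\{a,b\}}\ \operatorname*{avg}_{j\in\widetilde R_k\cap F}\langle\hat w_t^{ab},\mathbf a_{jt}\rangle .
$$
3. Put $\theta_{ab}=\min\{1/(2v),\ \sqrt n/\|\hat m_a-\hat m_b\|_2^2\}$. Assign $i\in F$ to cluster $a$ if
$$
\sum_{t\in\mathcal J}\psi\Big(\theta_{ab}\big(\langle\hat w_t^{ab},\mathbf a_{it}\rangle-\hat r_t^{ab}\big)\Big)<0\qquad\text{for every }b\ne a. \tag{3}
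$$

*Output:* the estimated membership matrix $\widehat Y$.

The sum in (3) changes sign when $a$ and $b$ are exchanged, so at most one cluster qualifies. If none does, or if a step is undefined, the label is arbitrary. The running time is polynomial in $n$ and $L$.

### 3.2 Consistency

Let $\mathcal L(Y,\widehat Y)$ be the fraction of misclassified nodes, minimized over permutations of the labels. Define

$$
f=\|\Sigma\|_F+\max_{i,j}\|\mathbf p_{ij}\|_2^2,\qquad \eta^2=v+\frac{f^2}{f+\lambda}.
$$

The second term of $f$ accounts for the deleted diagonal. In a binary network it is at most $L\rho^2$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\Delta/\eta\to\infty$. Fix $\varepsilon\in(0,1)$. For every fixed $N\ge N_0(\varepsilon,c_0,K_y,K_z)$, the output of Algorithm 2 satisfies*

$$
\mathcal L(Y,\widehat Y)\le\exp\Big\{-(1-\varepsilon)\frac{\Delta^2}{8v}\Big\}
$$

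*with probability tending to one. In particular, if $\liminf\Delta^2/(8v\log n)>1$ and $N$ is large enough, all row labels are recovered with probability tending to one.*

**Remark 2.** With $v=\|\Sigma\|_2$ we have $\eta^2\le2f$. Thus $\Delta^2\gg f$ suffices, with no condition on eigenvalues. A large $\lambda$ relaxes this requirement further.

To compare Theorem 1 with (1), define two effective numbers of layers,

$$
L_F=\frac{L^2\rho^2}{\|\Sigma\|_F^2},\qquad L_2=\frac{L\rho}{\|\Sigma\|_2}.
$$

Both equal $L$ when $\Sigma=\rho I$.

**Corollary 1.** *Consider a binary network satisfying Assumptions 1 and 2 and condition (2). Take $v=\|\Sigma\|_2$ and a large fixed $N$. If*

$$
\frac1{n\zeta_n^2}\Big(\frac1{n^2}+\frac1{L_Fn^2\rho^2}+\frac1{L_2n\rho}\Big)\to0, \tag{4}
$$

*then $\mathcal L(Y,\widehat Y)\le\exp(-c\,n\zeta_n^2\,L_2n\rho)$ with probability tending to one.*

**Remark 3.** Suppose that the layers are independent, $n\rho\le C$, and (1) tends to zero. Then (4) holds and $n\zeta_n^2Ln\rho\gg\log n$, so Corollary 1 gives exact recovery. This remains true if the layers are merely uncorrelated. In one respect our statement is weaker: its probability is $1-o(1)$, whereas Su et al. (2023) obtain $1-O((L+n)^{-1})$ under independence.

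Our assumptions are invariant under transposition, so Theorem 1 also gives the result for columns.

**Theorem 2.** *Let $\Delta'$ be the least distance between the receiving profiles $(\mathbf p_{it})_{i\le n}$ of nodes $t$ in different column clusters. Suppose that Assumptions 1 and 2 hold and $\Delta'/\eta\to\infty$. For fixed $\varepsilon\in(0,1)$ and large fixed $N$, Algorithm 2 applied to the transposed layers satisfies $\mathcal L(Z,\widehat Z)\le\exp\{-(1-\varepsilon)\Delta'^2/(8v)\}$ with probability tending to one.*

Neither theorem requires the clusters on the other side to be separated. The next result shows that the exponent is optimal near any dependence structure that meets a fourth-moment condition.

**Theorem 3.** *Let $\nu$ be a law on $\{0,1\}^L$ with mean $\mathbf p$ and covariance $\Sigma_0\ne0$. Let $u$ be a unit leading eigenvector of $\Sigma_0$, and put $\xi=\langle\mathbf a-\mathbf p,u\rangle/\|\Sigma_0\|_2^{1/2}$ for $\mathbf a\sim\nu$. Suppose that $I=\Delta_0^2/(8\|\Sigma_0\|_2)$ satisfies*

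$$
I\to\infty,\qquad \limsup I/\log n<1,\qquad I\,\mathbb E\xi^4=o(n).
$$

*Then there are laws $\nu_+,\nu_-$ on $\{0,1\}^L$, with covariances at most $(1+o(1))\Sigma_0$, for which the following holds. Draw row labels $y_i$ as independent fair signs, and then draw $\mathbf a_{ij}\sim\nu_{y_i}$ independently for $i\neq j$. This model has $\Delta\ge\Delta_0$, and every estimator, even one that knows $\nu_\pm$, satisfies*

$$
\mathcal L(Y,\widehat Y)\ge\exp\{-(1+o(1))I\}
$$

*with probability tending to one.*

**Remark 4.** Theorem 3 is a minimax statement for a given separation and covariance bound. Particular block matrices may permit a larger exponent. As for the threshold, Proposition 2 in Appendix C shows that low-degree polynomials cannot detect the clusters in a Gaussian weighted network when $\Delta^2$ is below $\|\Sigma\|_F$ by a polylogarithmic factor.

### 3.3 Discussion

The first difficulty is that second moments do not control the spectral norm of the noise in $S$. They do control its $\infty\to1$ norm, without logarithmic loss (Lemma 2). We prove this by repeated use of the contraction principle, a tool that Lugosi and Mendelson (2019) used for heavy-tailed mean estimation. Grothendieck's factorization then confines the large part of the noise to a small set of nodes. This use of Grothendieck's theorem follows Guédon and Vershynin (2016) and Le et al. (2017).

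The second difficulty is that this set is unknown. Random deletion guided by leading eigenvectors comes from the robust PCA of Xu et al. (2013). Lemma 3 shows that it works for the indefinite matrix $S$ without any threshold. A weighted perturbation argument then bounds the embedding error over all retained nodes, including the atypical ones.

Finally, refining a preliminary clustering by local tests is a familiar route to optimal rates (Gao et al., 2017). No likelihood is available here, so we use Catoni's function instead. Pooling over column cells makes the weights accurate enough for the sharp constant, even when the column clusters cannot be recovered.

## 4 Examples

In Examples 1 and 2 the network is binary and $\Delta^2\asymp Ln\rho^2$.

**Example 1 (reciprocity).** Let the layers be independent, with any dependence between $A_{l,ij}$ and $A_{l,ji}$. This includes undirected networks. With $\Sigma=\rho I$, Theorem 1 gives the rate $\exp(-cLn\rho)$ as soon as $L^{1/2}n\rho\to\infty$.

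**Example 2 (long memory).** Suppose that the law of $\mathbf a_{ij}$ depends only on the clusters of $i$ and $j$, and that

$$
|\operatorname{Cov}(A_{l,ij},A_{l',ij})|\le\rho(1+|l-l'|)^{-\alpha},\qquad 0<\alpha<1 .
$$

Take $\Sigma$ to be the sum of the boundedly many covariance matrices, so that $\|\Sigma\|_2\le C\rho L^{1-\alpha}$. If $\alpha>1/2$, then $\|\Sigma\|_F\le C\rho L^{1/2}$. Hence $L^{1/2}n\rho\to\infty$ still suffices, although the correlations need not be summable. If $\alpha<1/2$, then $L^\alpha n\rho\to\infty$ suffices. In both cases the error is at most $\exp(-cL^\alpha n\rho)$.

**Example 3 (persistent edges).** Let $\nu$ consist of $L'$ independent Bernoulli$(\rho_0)$ variables, each repeated $L/L'$ times, with $\rho_0\le1/(2\sqrt{L'})$. Then $f\asymp\sqrt{L'}\,\|\Sigma_0\|_2$, and the constant eigenvector gives $\mathbb E\xi^4\le3+2/(L'\rho_0)$. Theorems 1 and 3 both apply when $\sqrt{L'}\ll I\ll L'n\rho_0$ and $\limsup I/\log n<1$. In this range the optimal error is $e^{-(1+o(1))I}$.

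## 5 Conclusion

Co-clustering with the debiased sum of Gram matrices does not need independent layers, provided that the matrix is pruned and the labels are refined robustly. A covariance bound alone gives a threshold free of logarithms and the minimax error exponent.

Several problems remain. The refinement takes a bound on $\|\Sigma\|_2$ as input, and we have not shown how to choose it from the data. We have kept the numbers of clusters fixed and distinct dyads independent. Our results are theoretical, and the finite-sample behaviour of the algorithm is yet to be studied.

## Appendix

Appendix A analyses Algorithm 1, and Appendix B proves the results of the main text. Appendix C contains two further results. Appendix D states the published tools that we use.

### A Technical theorem and lemmas

Put $\mathbf x_{ij}=\mathbf a_{ij}-\mathbf p_{ij}$ for $i\ne j$, $\mathbf x_{ii}=0$, and $\mathbf x_i=(\mathbf x_{it})_{t\le n}\in\mathbb R^{nL}$.

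**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, $N$ is a large fixed integer and $n$ is large. Let $\omega\ge1$. With probability at least $1-2/\omega-e^{-cn}$, the output of Algorithm 1 has the following properties.*

*(a) Its nonempty cells $R$ satisfy $\sum_R|R|^{-1}\sum_{i,j\in R}\|\mu_{g_i}-\mu_{g_j}\|_2\le C\omega n\eta$.*

*(b) If $\Delta\ge C'\omega\eta$ for a large constant $C'$, then for some orthogonal $O$ and some relabelling of the cells,*

$$
\max_k\|O^T\hat m_k-m_k\|_2\le C\omega\eta,\qquad \sum_{i\in T}\|\mu_{\hat g_i}-\mu_{g_i}\|_2\le C\omega n\eta .
$$

The proof needs two lemmas.

**Lemma 2.** *Suppose that Assumption 2 holds.*

*(a) Let $G_{ij}=\langle\mathbf x_i,\mathbf x_j\rangle$ for $i\ne j$, and $G_{ii}=0$. Then $\mathbb E\|G\|_{\infty\to1}\le Cn^2\|\Sigma\|_F$.*

*(b) Let $H$ be a deterministic matrix with $L$ columns, and put $\Gamma=H\Sigma H^T$. Then*

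$$
\mathbb E\max_{u,u'\in[-1,1]^n}\Big\|\sum_{j,t}u_ju'_tH\mathbf x_{jt}\Big\|_2\le C\big(n^{3/2}\|\Gamma\|_2^{1/2}+n\sqrt{\operatorname{tr}\Gamma}\big).
$$

*Proof.* (a) The form $u^TGu'$ is a sum of terms $u_iu'_j\langle\mathbf x_{it},\mathbf x_{jt}\rangle$ over distinct $i,j,t$. Place each node independently and uniformly in one of three sets $I_1,I_2,I_3$. The form equals $27$ times the average of its restriction to $I_1\times I_2\times I_3$. It therefore suffices to bound this restriction for a fixed partition.

The vectors $\xi_i=(\mathbf x_{it})_{t\in I_3}$, $i\in I_1\cup I_2$, involve disjoint dyads. They are independent, with covariances at most $\bar\Sigma=\operatorname{diag}(\Sigma,\dots,\Sigma)$, and $\operatorname{tr}\bar\Sigma^2\le n\|\Sigma\|_F^2$. Condition on the vectors indexed by $I_2$, and apply (13) of Lemma 4 with $\mathcal W=\{\sum_{j\in I_2}u'_j\xi_j:|u'_j|\le1\}$. The expected maximum of the restricted form is at most

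$$
n\,\mathbb E\max_{u'}\Big\|\sum_{j\in I_2}u'_j\bar\Sigma^{1/2}\xi_j\Big\|_2+4\sum_{j\in I_2}\mathbb E\Big|\Big\langle\sum_{i\in I_1}\epsilon_i\xi_i,\ \xi_j\Big\rangle\Big|,
$$

where the $\epsilon_i$ are independent fair signs. By (14), the first term is at most $n^2\|\Sigma\|_2+4n^2\|\Sigma\|_F$. Since $\mathbb E\langle\xi_i,\xi_j\rangle^2\le\operatorname{tr}\bar\Sigma^2$, the second is at most $4n^2\|\Sigma\|_F$.

(b) A random partition into two sets reduces the problem, at the cost of a factor $4$, to $j\in I_1$ and $t\in I_2$. These $\mathbf x_{jt}$ are independent. The maximum is the supremum of $\sum_j|\sum_tu'_t\langle H\mathbf x_{jt},y\rangle|$ over $u'$ and unit vectors $y$. By (13), its mean is at most

$$
n\sqrt{n\|\Gamma\|_2}+4\,\mathbb E\max_{u'}\Big\|\sum_tu'_t\sum_j\epsilon_jH\mathbf x_{jt}\Big\|_2 .
$$

Given the signs, the inner sums are independent and centred, with covariances at most $n\Gamma$. Now apply (14). ∎

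**Lemma 3.** *Let $S$ be symmetric and $\Phi\in\mathbb R^{n\times K}$. Let $D$ be diagonal with $-D\preceq S-\Phi\Phi^T\preceq D$. Put $q=\lfloor n/N\rfloor$, and let $\alpha>0$ be such that $\mathcal B=\{i:D_{ii}>\alpha\}$ has at most $q/(16(K+1))$ elements. Then Algorithm 1 gives $\|S_T-\widehat\Phi\widehat\Phi^T\|_2\le2\alpha$ with probability at least $1-e^{-q/(64(K+1))}$.*

*Proof.* Call $T$ *clean* if $\sigma_{K+1}(S_T)\le2\alpha$ and $S_T\succeq-2\alpha I$. Subsets of clean sets are clean, and the conclusion holds if the final set is clean.

We claim that the current set $T$ is clean whenever $\|V_{T\cap\mathcal B}\|_F^2\le1/8$. Put $\mathcal G=T\setminus\mathcal B$ and $\sigma=\sigma_{K+1}(S_T)$. The hypothesis gives $\sigma_{K+1}(S_{\mathcal G})\le\alpha$ and $S_{\mathcal G}\succeq-\alpha I$. Write the full eigendecomposition as $S_T=V\Lambda_1V^T+W\Lambda_2W^T$, so that $\|\Lambda_2\|_2\le\sigma$. We have $H:=V_{\mathcal G}^TV_{\mathcal G}\succeq\frac78I$ and $V_{\mathcal G}^TW_{\mathcal G}=-V_{T\cap\mathcal B}^TW_{T\cap\mathcal B}$. Therefore

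$$
\|V_{\mathcal G}^TS_{\mathcal G}V_{\mathcal G}-H\Lambda_1H\|_2\le\sigma/8 .
$$

Comparing the least singular values of these two $(K+1)\times(K+1)$ matrices gives $\alpha\ge(\frac{49}{64}-\frac18)\sigma$. Hence $\sigma\le2\alpha$. It follows that $H\Lambda_1H\succeq-\frac54\alpha I$, so $\Lambda_1\succeq-\frac{80}{49}\alpha I$. This proves the claim.

Call a step successful if the current set is clean or the step deletes an element of $\mathcal B$. By the claim, each step is successful with conditional probability at least $\pi=1/(8(K+1))$. If the final set is not clean, there are at most $|\mathcal B|\le q\pi/2$ successes. Chernoff's bound gives this event probability at most $e^{-q\pi/8}$. ∎

*Proof of Theorem 4.* Put $\delta_i=Q^T\mathbf x_i$, and let $\Phi$ have rows $\phi_i=m_{g_i}+\delta_i$. Then $\mathbb E\|\delta_i\|_2^2\le K\|\Sigma\|_2$. For $i\ne j$, expanding the inner products gives

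$$
S_{ij}-\langle\phi_i,\phi_j\rangle=G_{ij}-\langle\delta_i,\delta_j\rangle-\langle\mathbf p_{ii},\mathbf a_{ji}\rangle-\langle\mathbf a_{ij},\mathbf p_{jj}\rangle .
$$

Each of the last three terms has mean absolute value at most $Cf$. On the diagonal, $\mathbb E\|\phi_i\|_2^2\le Cnf$. With Lemma 2(a), this gives $\mathbb E\|S-\Phi\Phi^T\|_{\infty\to1}\le Cn^2f$.

By Markov's inequality and Lemma 5, with probability at least $1-2/\omega$ there is a diagonal $D$ such that

$$
-D\preceq S-\Phi\Phi^T\preceq D,\qquad \operatorname{tr}D\le C_1\omega n^2f,\qquad \sum_i\|\delta_i\|_2^2\le\omega Kn\|\Sigma\|_2 .
$$

Apply Lemma 3 with $\alpha=16(K+1)C_1\omega n^2f/q\asymp\omega nf$, and assume its conclusion. Define

$$
D'=D_T+2\alpha I,\qquad F_1=D'^{-1/2}\widehat\Phi,\qquad F_2=D'^{-1/2}\Phi_T .
$$

The matrix $F_1F_1^T-F_2F_2^T$ has spectral norm at most $1$ and rank at most $2K$. By Lemma 6, some orthogonal $O$ satisfies $\|F_1O-F_2\|_F\le C/(1+\sigma_K(F_2))$.

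For large $N$, the set $T\setminus\mathcal B$ contains at least half of each row cluster, and $D'_{ii}\le3\alpha$ on this set. Hence

$$
\sigma_K(F_2)\ge\frac{\sqrt{n\lambda/2}-\sqrt{\omega Knf}}{\sqrt{3\alpha}},\qquad\text{so}\qquad 1+\sigma_K(F_2)\ge c\sqrt{\frac{f+\lambda}{\omega f}} .
$$

The Cauchy–Schwarz inequality now gives

$$
\sum_{i\in T}\|O^T\hat\phi_i-\phi_i\|_2\le\sqrt{\operatorname{tr}D'}\ \|F_1O-F_2\|_F\le\frac{C\omega nf}{\sqrt{f+\lambda}} .
$$

Adding $\sum_i\|\delta_i\|_2\le n\sqrt{\omega Kv}$ yields $\sum_{i\in T}\|O^T\hat\phi_i-m_{g_i}\|_2\le C\omega n\eta$. Moving each centre to its nearest data point at most doubles the objective in step 3. The triangle inequality therefore gives

$$
\sum_{i\in T}\|O^T\hat m_{\hat g_i}-m_{g_i}\|_2\le C\omega n\eta. \tag{5}
$$

Part (a) follows from (5) and Lemma 1(a). Each row cluster has at least $cn$ nodes in $T$, so (5) also places a rotated centre within $C\omega\eta$ of each $m_k$. If $\Delta\ge C'\omega\eta$, these $K_y$ centres are distinct. Labelling them accordingly and using (5) again proves (b). ∎

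### B Main proofs

#### Proof of Theorem 1

There are boundedly many folds and pairs of clusters. Fix a fold $F$ and a pair $a\ne b$, and drop the indices $ab$ from $\beta,\hat w,\hat r,\theta$. Let $\mathcal F$ be the $\sigma$-field generated by the folds, the subnetwork on $F^c$ and the two runs of Algorithm 1 on it. Given $\mathcal F$, the vectors $\mathbf a_{jt}$ with $j\in F$ and $t\notin F$ are independent and keep their original laws.

**First step: the cells.** For large $N$, Lemma 1(c) lets us apply Theorem 4 to the subnetwork, with $\eta$ changed by a constant factor. Below, $m_k$ and $M$ refer to the subnetwork. Label the cells $R_k$ and $\widetilde R_k$ as in Theorem 4(b). Both runs then mislabel $O_P(n\eta/\Delta)=o_P(n)$ of their retained nodes.

With probability tending to one, this labelling agrees with the matching by overlap. We may therefore use it, and $\beta,\hat w,\theta,\mathcal J$ become $\mathcal F$-measurable. The folds are independent of the $\widetilde R_k$. Thus, with probability tending to one,

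$$
|R_k|\ge cn,\qquad|\widetilde R_k\cap F|\ge cn,\qquad c\Delta_{ab}^2\le\|\hat m_a-\hat m_b\|_2^2\le2\Delta_{ab}^2 .
$$

Put $I_*=\min\{\Delta^2/(8v),\sqrt n/8\}$, which tends to infinity. On this event,

$$
4I_*\le\theta\Delta_{ab}^2\le C\sqrt n. \tag{6}
$$

The equation defining $\beta$ is solved by a difference of two coordinate vectors, so $\|\beta\|_2\le\sqrt2$. We also claim that

$$
\|\beta\|_2\,f=o_P(\Delta_{ab}^2). \tag{7}
$$

If $\lambda\le\Delta^2$, then $\eta=o(\Delta)$ forces $f=o(\Delta^2)$, and (7) follows. If $\lambda>\Delta^2$, it forces $f=o(\Delta\sqrt\lambda)$. In that case Lemma 1(a) and Theorem 4(b) show that the matrix of estimated centres has $K$th singular value at least $c\sqrt\lambda$, with probability tending to one. Hence $\|\beta\|_2=O_P(\Delta_{ab}/\sqrt\lambda)$, which again gives (7).

**Second step: the weights.** Put $w_t=\mu_{bt}-\mu_{at}$, and write $\|u\|_{\mathcal J}^2=\sum_{t\in\mathcal J}\|u_t\|_2^2$. The set $\mathcal J$ omits at most $4n/N$ nodes. By Lemma 1(b),

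$$
(1-4c_0K_z/N)\Delta_{ab}^2\le\|w\|_{\mathcal J}^2\le\Delta_{ab}^2. \tag{8}
$$

Write $\hat w_t=\bar w_t+e_t$, where $e_t$ is obtained by replacing each $\mathbf a_{jt'}$ by $\mathbf x_{jt'}$ in the definition of $\hat w_t$. We first show that

$$
\|\bar w-w\|_{\mathcal J}=o_P(\Delta_{ab}). \tag{9}
$$

Let $w^*=\sum_k\beta_k\operatorname{avg}_{j\in R_k}\mu_{g_j}$. Theorem 4(b) and the equation for $\beta$ give $\|w^*-w\|_{\mathcal J}=O_P(\eta)$. Let $\Pi$ be the orthogonal projection that averages over each column cell in $\mathcal J$. The arrays $\bar w$ and $\Pi w^*$ differ only through the missing self-loops. By (7),

$$
\|\bar w-\Pi w^*\|_{\mathcal J}^2\le C\|\beta\|_2^2f/n=o_P(\Delta_{ab}^2).
$$

Next, $\|w_t-w_{t'}\|_2$ is at most $Cn^{-1/2}$ times the distance between the receiving profiles of $t$ and $t'$ in the subnetwork. Theorem 4(a), applied to the columns, gives $\sum_{t\in\mathcal J}\|(\Pi w)_t-w_t\|_2=O_P(\sqrt n\,\eta)$. Each summand is at most $C\Delta_{ab}/\sqrt n$ by Lemma 1(b). Hence $\|\Pi w-w\|_{\mathcal J}^2=O_P(\eta\Delta_{ab})$, and (9) follows. Since $\bar w$ is constant on cells of size at least $cn$, we also get $\max_t\|\bar w_t\|_2=O_P(\Delta_{ab}/\sqrt n)$.

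Lemma 2(b) is uniform over all choices of cells, so it applies to $e_t$. Use it with $H=\Sigma^{1/2}$, and with the boundedly many row vectors $H=(\mu_{kt}-\mu_{k't})^T$. This gives

$$
\sum_{t\in\mathcal J}e_t^T\Sigma e_t=\|\beta\|_2^2\,O_P\Big(v^2+\frac{f^2}n\Big),\qquad
\max_{t\in\mathcal J}|\langle e_t,\mu_{kt}-\mu_{k't}\rangle|=O_P\Big(\frac{\sqrt v\,\Delta_{kk'}}n\Big). \tag{10}
$$

By (6), (7) and $\theta v\le1/2$, the first bound implies $\theta\sum_te_t^T\Sigma e_t=o_P(\Delta_{ab}^2)$.

Put $h_t=\langle\hat w_t,w_t\rangle/2$ and $\mathcal V=\sum_{t\in\mathcal J}\hat w_t^T\Sigma\hat w_t$. The preceding bounds give $\max_t|h_t|=O_P(\Delta_{ab}^2/n)$ and

$$
\sum_th_t=\tfrac12\|w\|_{\mathcal J}^2+o_P(\Delta_{ab}^2),\qquad
\theta\mathcal V\le\tfrac12\|w\|_{\mathcal J}^2+o_P(\Delta_{ab}^2),\qquad
\theta\sum_th_t^2=o_P(\Delta_{ab}^2). \tag{11}
$$

**Third step: the centring.** Let $r_t=\langle\hat w_t,\mu_{at}+\mu_{bt}\rangle/2$. We show that

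$$
\sum_{t\in\mathcal J}|\hat r_t-r_t|=o_P(\Delta_{ab}^2). \tag{12}
$$

The difference $\hat r_t-r_t$ is half the sum, over $k\in\{a,b\}$, of

$$
\operatorname*{avg}_{j\in\widetilde R_k\cap F}\langle\hat w_t,\mu_{g_jt}-\mu_{kt}\rangle+\operatorname*{avg}_{j\in\widetilde R_k\cap F}\langle\hat w_t,\mathbf x_{jt}\rangle .
$$

By (9) and (10), $\sum_t|\langle\hat w_t,\mu_{k't}-\mu_{kt}\rangle|=O_P(\Delta_{ab}\Delta_{kk'})$ for every $k'$. By Theorem 4(b), the average of $\|\mu_{g_j}-\mu_k\|_2$ over $\widetilde R_k\cap F$ is $O_P(\eta)$. The first averages therefore contribute $O_P(\eta\Delta_{ab})$ to (12).

For the second averages, condition on $\mathcal F$ and apply (13) to the independent vectors $(\langle\hat w_t,\mathbf x_{jt}\rangle)_{j\in F}$, $t\in\mathcal J$:

$$
\mathbb E\Big[\max_{u\in[-1,1]^F}\sum_t\Big|\sum_{j\in F}u_j\langle\hat w_t,\mathbf x_{jt}\rangle\Big|\ \Big|\ \mathcal F\Big]\le\sum_t\sqrt{n\,\hat w_t^T\Sigma\hat w_t}+4n\sqrt{\mathcal V}\le5n\sqrt{\mathcal V}.
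$$

The maximum covers the data-dependent set $\widetilde R_k\cap F$. By (6) and (11), these averages contribute $O_P(\sqrt{\mathcal V})=O_P(\Delta_{ab}^2/\sqrt{I_*})$. This proves (12).

**Fourth step: the tests.** Let $i\in F$ have $g_i=a$, and define

$$
\Psi_i=\sum_{t\in\mathcal J}\psi\big(\theta(\langle\hat w_t,\mathbf a_{it}\rangle-r_t)\big).
$$

Given $\mathcal F$, the variables $\langle\hat w_t,\mathbf a_{it}\rangle-r_t$ are independent, with means $-h_t$ and variances at most $\hat w_t^T\Sigma\hat w_t$. Using $e^{\psi(x)}\le1+x+x^2/2$ and (11), we obtain

$$
\log\mathbb E[e^{\Psi_i}\mid\mathcal F]\le-\theta\sum_th_t+\frac{\theta^2}2\Big(\mathcal V+\sum_th_t^2\Big)\le-\theta\Big(\tfrac14\|w\|_{\mathcal J}^2-o_P(\Delta_{ab}^2)\Big).
$$

The remainder is $\mathcal F$-measurable and does not depend on $i$. Take $N\ge16c_0K_z/\varepsilon$ and $\gamma=\varepsilon/32$. By (6) and (8), on an $\mathcal F$-measurable event of probability tending to one,

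$$
\mathbb P(\Psi_i\ge-\gamma\theta\Delta_{ab}^2\mid\mathcal F)\le e^{-(1-\varepsilon/2)I_*}\qquad\text{for all such }i.
$$

Since $\psi$ is $1$-Lipschitz, the sum in (3) differs from $\Psi_i$ by at most $\theta\sum_t|\hat r_t-r_t|$. By (12), with probability tending to one this is at most $\gamma\theta\Delta_{ab}^2$, simultaneously for all $i$. A node is then misclassified only if $\Psi_i\ge-\gamma\theta\Delta_{ab}^2$ for some $b$.

Apply Markov's inequality to the number of such nodes, and sum over folds and pairs. This gives $\mathcal L(Y,\widehat Y)\le e^{-(1-\varepsilon)I_*}$ with probability tending to one. If $I_*=\Delta^2/(8v)$, this is the claim. Otherwise the bound is below $1/n$, so $\mathcal L(Y,\widehat Y)=0$. The same observation gives the statement on exact recovery. ∎

#### Proof of Corollary 1

We have $\eta^2\le\|\Sigma\|_2+2(\|\Sigma\|_F^2+L^2\rho^4)/\lambda$. By Lemma 1(d), $\eta^2/\Delta^2$ is at most a constant times the left side of (4), and $\Delta^2/v\ge c\,n\zeta_n^2L_2n\rho$. Apply Theorem 1. ∎

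#### Proof of Theorem 3

Choose $R$ with $\mathbb E\xi^4\ll R^2\ll n/I$. Let $h$ be $\xi\mathbf 1\{|\xi|\le R\}$ minus its mean. Then $|h|\le2R$, $\mathbb Eh^2\le1$ and $\mathbb E[h\xi]=1-o(1)$. Define

$$
s=\frac{\sqrt{2I/n}}{\mathbb E[h\xi]},\qquad d\nu_\pm=(1\pm sh)\,d\nu .
$$

Since $sR\to0$, these are probability laws on $\{0,1\}^L$. Their second moment matrices about $\mathbf p$, and hence their covariances, are at most $(1+2sR)\Sigma_0$. Their means differ in direction $u$ by $2\sqrt{2I\|\Sigma_0\|_2/n}$. Thus $\Delta^2\ge8I\|\Sigma_0\|_2=\Delta_0^2$.

Let $H=\mathbb E\sqrt{1-s^2h^2}\ge1-(1+o(1))I/n$. Let $\nu_*$ have density $\sqrt{1-s^2h^2}/H$ with respect to $\nu$, and put $\ell=\log\{(1+sh)/(1-sh)\}$. We have

$$
\sqrt{1-x^2}\,\log\frac{1+x}{1-x}=2x+O(|x|^3)\qquad(x\to0).
$$

Together with $\mathbb Eh=0$, this gives $\mathbb E_*\ell=o(I/n)$. Also $\mathbb E_*\ell^2=O(I/n)$. The sum $\ell_{\rm tot}$ of $n-1$ independent copies of $\ell$ under $\nu_*$ therefore satisfies $\mathbb E_*|\ell_{\rm tot}|=o(I)$. By Jensen's inequality, the two possible laws of a row have overlap

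$$
q:=\int\min\big(d\nu_+^{\otimes(n-1)},d\nu_-^{\otimes(n-1)}\big)=H^{n-1}\,\mathbb E_*e^{-|\ell_{\rm tot}|/2}\ge e^{-(1+o(1))I}.
$$

We may thus generate each row, with probability $q$ and independently of its label, from a law common to both labels. Since $nq\to\infty$, at least $nq/2$ rows are generated in this way with probability tending to one. Given the data and this set of rows, their labels are independent fair signs. Under either matching of the labels, any estimator errs on at least a third of them with probability tending to one. ∎

#### Proof of Lemma 1

For (a), $Q^T$ preserves inner products between profiles, and $\|Y\|_2^2\le n$. For (b), $\mu_{at}-\mu_{bt}$ is constant over the column cluster of $t$.

Let $N_y,N_z$ be the diagonal matrices of cluster sizes. The nonzero singular values of $[\mathcal P_1,\dots,\mathcal P_L]$ are those of $\rho N_y^{1/2}[B_1N_z^{1/2},\dots,B_LN_z^{1/2}]$, and likewise for the transposed layers. Moreover, $\Delta_{ab}^2$ is a nonnegative linear combination of the column cluster sizes. These facts give (c) and the first claim of (d). Finally, for $g_i=a$ and $g_j=b$,

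$$
\Delta_{ab}^2=\|(U_{i*}-U_{j*})\Lambda^{1/2}\|_2^2\ge n\lambda\zeta_n^2.\qquad∎
$$

### C Additional theoretical results

Proposition 1 shows that DSoG can fail even when the covariance bound is asymptotically that of independent layers.

**Proposition 1.** *There is a binary model with two equal row clusters that satisfies (2) and Assumption 2, with*

$$
\Sigma=(1+o(1))\rho I,\qquad n\zeta_n^2\asymp1,\qquad n\rho\to0,\qquad L^{1/2}n\rho=n^{1/10}\gg\log(L+n),
$$

*in which the misclassification rate of DSoG with exact $k$-means tends to $1/2$ in probability. Algorithm 2 recovers all row labels in this model with probability tending to one.*

*Proof.* Take $K_z=K=K'=1$, $B_l=(1,1/2)^T$, $b=\lceil n^{1/3}\rceil$, $L=bn^5$ and $\rho=n^{-9/10}L^{-1/2}$. Divide the layers into groups of size $b$. For each ordered pair of nodes and each group, a *burst* occurs with probability $\pi=\rho n^{-2/5}$ and creates the edge in all $b$ layers. Add single-layer edges with the probabilities, at most $\rho$, that give the required marginals. All these elementary events are independent.

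Covariances between distinct layers of a group lie in $[0,\pi]$. So we may take $\Sigma=(\rho+b\pi)I=(1+o(1))\rho I$, and Corollary 1 gives the last claim.

A *slot* consists of a target node and a group of layers. Distinct slots are independent. The following hold with probability tending to one.

- No slot contains three elementary events, since $(nL/b)(2nb\rho)^3\to0$.
- The number of slots with two bursts lies between $1$ and $Cn^{1/15}$, since it is binomial with mean of order $n^3L\pi^2/b\asymp n^{1/15}$.
- At most $2n^{1/5}$ slots contribute to any one row of $S$. This follows from $\mathbb E\sum_jS_{ij}\le n^{1/5}$, Chernoff's bound and a union bound.

Let $W$ be the set of senders in slots with two bursts. Every other slot adds at most $1$ to at most one symmetric pair of entries of $S$. Hence $S$ is a matrix supported on $W\times W$ plus a matrix of norm at most $2n^{1/5}$, and its largest eigenvalue is at least $b$.

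Its leading unit eigenvector $\hat u$ therefore satisfies $\|\hat u_{W^c}\|_2\le2n^{-2/15}$. Consequently $\|\hat u\|_1^2\le Cn^{11/15}$ and $\max_i\hat u_i^2\ge cn^{-1/15}$. Two-means maximizes

$$
\sum_{k=1}^2\frac1{|R_k|}\Big(\sum_{i\in R_k}\hat u_i\Big)^2 ,
$$

which is at most $\|\hat u\|_1^2/\min_k|R_k|$. Isolating the largest entry gives at least $cn^{-1/15}$. The optimal partition thus has a part of size $O(n^{4/5})$, which proves the first claim. ∎

For independent layers, Lei et al. (2024) gave low-degree evidence that $L^{1/2}n\rho$ governs the computational threshold. The next result identifies the corresponding quantity for any covariance. Its proof adapts the tensor PCA calculation of Kunisky et al. (2019).

**Proposition 2.** *Let $\Sigma$ be positive definite with eigenpairs $(s_k,u_k)$. Let $y_i,z_j,\epsilon_k$ be independent fair signs, and put $e=\sum_k\epsilon_ks_ku_k/\|\Sigma\|_F$. Under $\mathbb P_1$, given the signs, draw independently*

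$$
\mathbf a_{ij}\sim\mathcal N\Big(\frac{\Delta}{2\sqrt n}\,y_iz_j\,e,\ \Sigma\Big).
$$

*Under $\mathbb P_0$, draw them independently from $\mathcal N(0,\Sigma)$. If $\Delta^2\sqrt d=o(\|\Sigma\|_F)$, then, uniformly over polynomials $\varphi$ of degree at most $d$,*

$$
|\mathbb E_1\varphi-\mathbb E_0\varphi|\le o(1)\sqrt{\operatorname{Var}_0\varphi}.
$$

*Proof.* We may also reveal entries with $i=j$, drawn in the same way, since this only enlarges the set of polynomials. After whitening, the inner product of two independent copies of the signal is

$$
\Xi=\frac{\Delta^2}{4n}\,\langle y,y'\rangle\,\langle z,z'\rangle\,\frac{\sum_k\epsilon_k\epsilon_k's_k}{\|\Sigma\|_F^2}.
$$

The three random factors are independent. Khintchine's inequality gives $\mathbb E|\Xi|^k\le\{k^{3/2}\Delta^2/(4\|\Sigma\|_F)\}^k$. Since $k!\ge(k/4)^k$,

$$
\sum_{k=1}^d\frac{\mathbb E\,\Xi^k}{k!}\le\sum_{k=1}^d\Big(\frac{\Delta^2\sqrt d}{\|\Sigma\|_F}\Big)^k\to0 .
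$$

Lemma 7 completes the proof. ∎

Under $\mathbb P_1$ the separation is $\Delta$ and $f=\|\Sigma\|_F+\Delta^2/(4n)$. Theorem 1 therefore applies when $\Delta^2\gg\|\Sigma\|_F$. Proposition 2 concerns detection by low-degree polynomials. It is evidence for a computational barrier and does not prove one for all algorithms.

### D Auxiliary lemmas

**Lemma 4** (symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). *Let $\xi_1,\dots,\xi_n$ be independent, centred, square-integrable random vectors. Let $\epsilon_i$ be independent fair signs and $\mathcal W$ a bounded set. Then*

$$
\mathbb E\sup_{w\in\mathcal W}\sum_i|\langle\xi_i,w\rangle|\le\sup_{w\in\mathcal W}\sum_i\mathbb E|\langle\xi_i,w\rangle|+4\,\mathbb E\sup_{w\in\mathcal W}\Big|\Big\langle\sum_i\epsilon_i\xi_i,w\Big\rangle\Big|. \tag{13}
$$

*If $\operatorname{Cov}(\xi_i)\preceq\Gamma$ for all $i$, taking $\mathcal W$ to be the unit ball gives*

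$$
\mathbb E\max_{u\in[-1,1]^n}\Big\|\sum_iu_i\xi_i\Big\|_2\le n\|\Gamma\|_2^{1/2}+4\sqrt{n\operatorname{tr}\Gamma}. \tag{14}
$$

**Lemma 5** (Grothendieck factorization; see Pisier, 2012). *For every real $n\times n$ matrix $E$ there are probability vectors $\pi,\pi'$ such that*

$$
|x^TEy|\le2\|E\|_{\infty\to1}\Big(\sum_i\pi_ix_i^2\Big)^{1/2}\Big(\sum_i\pi_i'y_i^2\Big)^{1/2}\qquad\text{for all }x,y .
$$

*If $E$ is symmetric, then $D=\|E\|_{\infty\to1}\operatorname{diag}(\pi+\pi')$ satisfies $-D\preceq E\preceq D$ and $\operatorname{tr}D=2\|E\|_{\infty\to1}$.*

**Lemma 6** (Ge et al., 2017, Lemma 6). *Let $F_1,F_2\in\mathbb R^{n\times K}$. Let $O$ be an orthogonal matrix minimizing the Frobenius norm of $E=F_1O-F_2$. Then both $\|EE^T\|_F^2$ and $\sigma_K(F_2)^2\|E\|_F^2$ are at most $2\|F_1F_1^T-F_2F_2^T\|_F^2$.*

**Lemma 7** (Kunisky et al., 2019, Theorem 2.6). *Let $\mathbb P_0$ be the law of a standard Gaussian vector, and $\mathbb P_1$ the law of its sum with an independent bounded signal $x$. Let $x'$ be an independent copy of $x$. Every polynomial $\varphi$ of degree at most $d$ satisfies*

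$$
(\mathbb E_1\varphi-\mathbb E_0\varphi)^2\le\operatorname{Var}_0(\varphi)\sum_{k=1}^d\frac{\mathbb E\langle x,x'\rangle^k}{k!}.
$$
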